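# Square Root Lower Bounds for Deterministic Support Vector Machine Training with a Black-Box Linear Equation Solver

Claude

*Autonomous unpublished manuscript*

**Abstract**

The finite Newton method of Fung and Mangasarian trains a support vector machine by repeated calls to a linear equation solver, and typically needs six or seven. We determine the worst case number of calls for the best deterministic method that sees the data points only through such a solver. The solver is exact, and the method may choose weights, active sets, regularization and right sides freely. For $m$ points in $R^n$ and condition number at most $\kappa$, reaching twice the optimal objective takes order $\min\{\sqrt\kappa,\sqrt m,n\}$ calls, up to a factor $\log(\kappa m)$ in the middle term. For large $\kappa$, relative error $\varepsilon\le\kappa^{-12}$ and unrestricted dimensions, the number has order $\sqrt\kappa\log(1/\varepsilon)$. In this model, the square roots in the bounds for accelerated gradient and interior point methods are therefore both optimal. No complexity hypothesis is used. Randomized methods are not covered.

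**Keywords** *classification, Lagrangian support vector machines, Newton method, interior point methods, oracle complexity*

## 1 Introduction

This paper determines how many systems of linear equations a deterministic method must solve to train a Lagrangian support vector machine [14], when these systems are its only access to the data points. Fung and Mangasarian [7] proved that their Newton method needs finitely many, and observed that six or seven suffice in practice. It is natural to hope that a better stepsize, smoothing or active set rule would turn this observation into a guarantee. We show that none can. Every deterministic rule needs order $\sqrt m$ systems on some linearly separable set of $m$ points with polynomially bounded condition number, merely to find a separating plane.

Earlier lower bounds are of three kinds. The first concerns particular algorithms, such as interior point methods tied to a central path [18, 5, 1] or the primal-dual active set method [17]. The second allows any algorithm but only matrix-vector products. The closest such result is that of Kornowski and Shamir [10] on linear separability; see also [6]. The third allows Hessians, or even minimization over a small ball, but supplies only local information about the objective [2, 3]. A linear solve with freely chosen weights is not local. It can involve every data point, active or not, and it solves the classical hard quadratic problems [15, 16] in one step. We know of no earlier polynomial lower bound for arbitrary deterministic methods with such solves.

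Our proof uses a resisting oracle in the sense of Nemirovski and Yudin [15]. The new ingredient is an exact cancellation. Each constraint that ties one feature to the next is paired with a harmless decoy constraint, chosen so that the two couplings cancel in the linear system just requested. One solve then uncovers only one link of a chain. To fit $T$ links into $O(T^2)$ points we use a reweighting lemma of Cohen et al. [4] and the device of freezing coordinates from discrepancy theory [12].

Section 2 states the classification problem and defines the methods considered. Section 3 constructs the chain. Section 4 proves the two lower bounds, and Section 5 shows that known methods match them.

Our notation follows [7]. Vectors are columns, a prime denotes transposition, and $x_+$ is $x$ with its negative components replaced by zeros. The vector of ones is $e$ and the $j$th coordinate vector is $e^j$. Unmarked norms of vectors and matrices are 2-norms. For a symmetric positive semidefinite $N$ we write $\|x\|_N:=(x'Nx)^{1/2}$. Logarithms are natural, and all arithmetic is exact over the reals.

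## 2 Classification with a Linear Equation Solver

Let the rows of $A\in R^{m\times n}$ be the data points, and let the diagonal matrix $D$ hold their labels $\pm1$. For $\nu>0$ define

$$H:=D[A\quad -e],\qquad Q:=\frac I\nu+HH'.$$

The Lagrangian support vector machine selects a plane $z=(w,\gamma)\in R^{n+1}$ by solving

$$F^*:=\min_z F(z),\qquad F(z):=\frac12\|z\|^2+\frac\nu2\|(e-Hz)_+\|^2. \tag{1}$$

Point $i$ is classified correctly when $(Hz)_i>0$. The dual problem [14, 7] is

$$-F^*=\min_{u\ge0}\ \frac12u'Qu-e'u, \tag{2}$$

and the two solutions are related by $z=H'u$. We call $\nu\|Q\|=1+\nu\|H\|^2$ the *condition number*. It is a Lipschitz constant for $\nabla F$, while $F$ is strongly convex with modulus 1. The *relative error* of $z$ is $(F(z)-F^*)/F^*$.

**Definition 2.1 Solver Calls** *A call specifies nonempty affine subspaces $\mathcal X\subseteq R^m$ and $\mathcal Y\subseteq R^{n+1}$, with strictly convex quadratic functions $\varphi$ and $\psi$ on them. The solver returns the unique saddle point $(x,y)$ of*

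$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ \ \varphi(x)+x'Hy-\psi(y), \tag{3}$$

*together with $H'x$ and $Hy$. A method is given $m,n,\nu,D$ and an upper bound $\kappa$ on the condition number. It chooses each call, and finally its output $z$, as an arbitrary deterministic function of these inputs and the earlier answers.*

All other computation is free. A method that produces a dual point $u$ obtains its plane $H'u$ with one more call. The definition includes the following operations.

(i) *Products.* Taking $\mathcal X$ and $\mathcal Y$ to be single points gives arbitrary products with $H'$ and $H$.

(ii) *Dual systems.* Take $\mathcal Y=R^{n+1}$, $\psi(y)=\frac12\|y\|^2$ and $\varphi(x)=\frac12x'(I/\nu+\Delta)x-b'x$, with any positive semidefinite $\Delta$. Then $x$ minimizes $\frac12x'(Q+\Delta)x-b'x$ on $\mathcal X$, and $Qx$ is known from the answer. This covers the iteration of [14], primal-dual active set steps [8] and interior point steps.

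(iii) *Primal systems.* Let $\Theta$ be diagonal and nonnegative. Fix $x_i=0$ where $\Theta_{ii}=0$, let $\varphi$ be the sum of $x_i^2/(2\Theta_{ii})$ over the other indices, and take $\psi(y)=\frac12\|y\|^2-c'y$ on $R^{n+1}$. Then $(I+H'\Theta H)y=c$. This covers the Newton method of [13] and its smoothed or reweighted variants.

The Newton system of [7] is $(Q+E(\alpha I-Q))x=b$, where $E$ is diagonal with entries in $[0,1]$ and we may take any $\alpha>\kappa/\nu$. Rows with $E_{ii}=1$ fix $x_i$. Dividing each other row by $1-E_{ii}$ gives a system of type (ii). The Armijo search and stopping test need only $u$, $Qu$, $x$ and $Qx$. Thus each iteration of that method costs one call.

Our construction depends on how a saddle point responds to linear terms. Fix a call, replace $H$ in (3) by a matrix $K$, and add $b'x+c'y$ to the saddle function. The optimality conditions are a nonsingular linear system, so the new $x$ has the form

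$$x=x^0-Nb+Bc, \tag{4}$$

where $x^0,N,B$ depend only on $K$ and the call. The matrix $N$ is symmetric positive semidefinite. Indeed, maximizing over $y$ leaves a strictly convex quadratic $\Phi$ on $\mathcal X$, and $N=Z(Z'\nabla^2\Phi\,Z)^{-1}Z'$, where the columns of $Z$ are a basis of the direction space of $\mathcal X$. If $\mathcal X$ is a point, then $N=0$.

## 3 Hidden Chain Formulation

We build the data while the method runs, adding one feature per call. By adding unused calls, we may assume that the method makes exactly $T\ge1$ of them.

**Algorithm 3.1 Construction of the Data** *Start with $a_0\in R^m$ and a matrix $K_0\in R^{m\times(n+1)}$ whose last column is $-De$ and which has at least $2T+2$ zero columns. All vectors $q_t$ below are unit vectors supported on the indices of these columns. For $t=1,\dots,T$:*

*(i) Receive call $t$. Choose $q_t$ orthogonal to $q_1,\dots,q_{t-1}$ and to the earlier answers $y_1,\dots,y_{t-1}$.*

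*(ii) Form $x^0,N,B$ of (4) for this call and $K=K_{t-1}$, and set*

$$X_t:=\operatorname{span}\{x_1,\dots,x_{t-1},\ x^0,\ Bq_t,\ Na_{t-1}\}.$$

*(iii) Choose $\tilde p_t,\tilde d_t$ orthogonal to $X_t$ with $\|\tilde p_t\|_N=\|\tilde d_t\|_N$.*

*(iv) Set*

$$v_t:=a_{t-1}+\tilde d_t-\tilde p_t,\qquad a_t:=\tilde d_t+\tilde p_t,\qquad K_t:=K_{t-1}+v_tq_t'.$$

*Answer the call using the matrix $K_t$, and let $(x_t,y_t)$ be the saddle point returned.*

*When the method outputs $\hat z$, choose $q_{T+1}$ orthogonal to $\hat z$ and to all $q_t,y_t$ with $t\le T$. Set $H:=K_T+a_Tq_{T+1}'$.*

Each $q_t$ exists because it is subject to at most $2T+1$ linear conditions. The last column never changes, so $H=D[A\ \ -e]$ for a data matrix $A$. Note that $\dim X_t\le T+2\le3T$.

For any $z\in R^{n+1}$ we use the coordinates

$$\zeta_t:=q_t'z,\qquad \delta_t:=\zeta_{t+1}-\zeta_t,\qquad \sigma_t:=\zeta_{t+1}+\zeta_t.$$

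**Proposition 3.2 Consistency of the Answers** *All answers given by Algorithm 3.1 are correct for the final matrix $H$. The method therefore outputs $\hat z$ on this data, and $\hat z$ has $\zeta_{T+1}=0$. Moreover, for every $z$,*

$$Hz=K_0z+\zeta_1a_0+\sum_{t=1}^T\big(\delta_t\tilde p_t+\sigma_t\tilde d_t\big). \tag{5}$$

**Proof** We first show that $a_t$ is orthogonal to $x_1,\dots,x_t$. By step (iii) it is orthogonal to $X_t$, so only $x_t$ needs attention. The optimality conditions for $(x_t,y_t)$ with the matrix $K_{t-1}+v_tq_t'$ are those for $K_{t-1}$ with the added linear terms $b=(q_t'y_t)v_t$ and $c=(v_t'x_t)q_t$. By (4),

$$x_t=x^0-(q_t'y_t)Nv_t+(v_t'x_t)Bq_t\ \in\ X_t+\operatorname{span}\{N(\tilde d_t-\tilde p_t)\}.$$

Since $N$ is symmetric,

$$a_t'N(\tilde d_t-\tilde p_t)=\|\tilde d_t\|_N^2-\|\tilde p_t\|_N^2=0. \tag{6}$$

Hence $a_t'x_t=0$.

It follows that every update made after call $t$, including the final one, has the form $vq'$ with $v'x_t=0$ and $q'y_t=0$. Therefore $H'x_t=K_t'x_t$ and $Hy_t=K_ty_t$. The optimality conditions of (3) involve the matrix only through these two products, so answer $t$ is correct for $H$.

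Finally, (5) follows by collecting terms in $Hz=K_0z+\sum_{t\le T}\zeta_tv_t+\zeta_{T+1}a_T$. □

We want $\tilde p_t$ to have one large positive and one large negative entry, so that $Hz\ge e$ forces $\zeta_{t+1}$ to be near $\zeta_t$. We want the decoy $\tilde d_t$ to be almost nonnegative, so that it does no harm when $\sigma_t>0$. Both must be orthogonal to $X_t$.

The next lemma shows that most coordinate vectors need only a small correction to become orthogonal to $X_t$. It is a form of the reweighting lemma of [4], and we include a proof.

**Lemma 3.3 Small Corrections** *Let $X\subseteq R^m$ be a subspace of dimension at most $k$, let $P\subseteq\{1,\dots,m\}$, and let $\eta>0$. There are $J\subseteq P$ with $|P\setminus J|\le k/\eta$ and vectors $c^j$, $j\in J$, supported on $P$, such that*

$$e^j-c^j\perp X,\qquad \|c^j\|_\infty\le\eta,\qquad \|c^j\|^2\le\eta,$$

*and the matrix with columns $c^j$ has norm at most 1.*

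**Proof** Let $\xi_i'$ be row $i$ of an $m\times k$ matrix whose columns span $X$. Fix $\mu>0$. For weights $\omega\in[0,1]^P$ and $i,j\in P$ define

$$W:=\mu I+\sum_{i\in P}\omega_i\xi_i\xi_i',\qquad \Pi_{ij}:=\sqrt{\omega_i\omega_j}\ \xi_i'W^{-1}\xi_j.$$

The symmetric matrix $\Pi$ has eigenvalues in $[0,1]$ and trace at most $k$.

The weights for which every $\Pi_{ii}\le\eta$ form a compact set containing zero. Choose $\omega$ in this set with the largest sum. Raising one weight does not increase the other diagonal entries of $\Pi$, so $\omega_i<1$ implies $\Pi_{ii}=\eta$. Thus $J:=\{j:\omega_j=1\}$ omits at most $k/\eta$ indices.

For $j\in J$ and $i\in P$ put $c^j_i:=\sqrt{\omega_i}\,\Pi_{ij}$. The three norm bounds follow from

$$|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}},\qquad (\Pi^2)_{jj}\le\Pi_{jj},\qquad \|\Pi\|\le1.$$

Furthermore,

$$\Big\|\xi_j-\sum_{i\in P}c_i^j\xi_i\Big\|^2=\|\mu W^{-1}\xi_j\|^2\le\mu\,\xi_j'W^{-1}\xi_j\le\mu\eta.$$

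Let $\mu\to0$ along a sequence on which $J$ is constant and all $c^j$ converge. The limits have the required properties. □

**Lemma 3.4 One Link of the Chain** *Let $X,k,P,\eta$ be as in Lemma 3.3, with $|P|\ge\max\{8,2k/\eta\}$. Let $N$ be symmetric positive semidefinite and let $S\in R^m$. There are distinct $i,i',j\in P$, a number $\beta\in[0,1]$, and vectors $f,g$ supported on $P$, such that*

$$p:=\tfrac12(e^i-e^{i'})-f,\qquad d:=\beta e^j-g \tag{7}$$

*are orthogonal to $X$, satisfy $\|p\|_N=\|d\|_N$, and*

$$\|f\|_\infty,\ \|g\|_\infty,\ \|f\|^2,\ \|g\|^2\le\eta,\qquad S'g\le\frac{2\|S\|}{\sqrt{|P|}}. \tag{8}$$

**Proof** Apply Lemma 3.3. Let $i,i'$ be two indices $l\in J$ with the smallest values of $\|e^l-c^l\|_N$. Put $f:=\frac12(c^i-c^{i'})$ and $J_0:=J\setminus\{i,i'\}$, so that $|J_0|\ge|P|/2-2\ge|P|/4$.

Because $\|\sum_{j\in J_0}c^j\|\le\sqrt{|J_0|}$, some $j\in J_0$ satisfies $S'c^j\le\|S\|/\sqrt{|J_0|}$. The triangle inequality and the choice of $i,i'$ give $\|p\|_N\le\|e^j-c^j\|_N$. Choose $\beta\in[0,1]$ with $\|p\|_N=\beta\|e^j-c^j\|_N$ and put $g:=\beta c^j$. All assertions follow. □

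We call $i,i',j$ the *pivots* of the link.

## 4 Square Root Lower Bounds

In the first theorem, all links draw on one set of data points. Each correction $g$ has entries of size $O(T/m)$. We keep the sum of all $T$ corrections at that same size, which is what allows $m$ to be only quadratic in $T$.

**Theorem 4.1 Lower Bound for Finding a Separating Plane** *Let $T\ge1$, $m\ge(500T)^2$, $n\ge2T+2$ and $\nu>0$, and put $\kappa:=1+49\nu m$. Let $D$ have $\lceil m/2\rceil$ positive labels. For every method of Definition 2.1 that makes at most $T$ calls, there is a data matrix with $\|H\|\le7\sqrt m$, and hence condition number at most $\kappa$, such that:*

*(i) The data are linearly separable: $Hz^*\ge e$ for some $z^*$ with $\|z^*\|^2\le22T$.*

*(ii) The output $\hat z$ does not separate the data: $(H\hat z)_i\le0$ for some $i$.*

*(iii) The output satisfies*

$$F(\hat z)\ \ge\ \frac{\kappa-1}{70000\,T^2}\,F^*.$$

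**Proof** Let $I_+$ and $I_-$ index the two classes. Run Algorithm 3.1 with $K_0=[0\ \ -De]$ and with $a_0$ the indicator vector of $I_-$. Define

$$\Lambda:=\sqrt m,\qquad\eta:=24T/m,\qquad S_0:=0.$$

At call $t$, let $P_t$ consist of those $i\in I_+$ that have not yet been pivots and satisfy $|(S_{t-1})_i|\le2\eta$. Apply Lemma 3.4 to $X_t$, $P_t$, the current $N$ and $S_{t-1}$, with $k=3T$. Denote the resulting vectors by $p_t,d_t,f_t,g_t$, and set

$$\tilde p_t:=\Lambda p_t,\qquad\tilde d_t:=\Lambda d_t,\qquad S_t:=S_{t-1}+g_t.$$

*The construction can be completed.* We show by induction that

$$\|S_t\|^2\le144\,tT/m,\qquad \|S_t\|_\infty\le3\eta. \tag{9}$$

Suppose (9) holds for $t-1$. Then $\|S_{t-1}\|^2\le144T^2/m=\eta^2m/4$, so at most $m/16$ entries of $S_{t-1}$ exceed $2\eta$ in absolute value. There are at most $3T\le m/16$ earlier pivots. Hence $|P_t|\ge m/4=2k/\eta$, and Lemma 3.4 applies.

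By (8), $S_{t-1}'g_t\le48T/m$, so

$$\|S_t\|^2\le\|S_{t-1}\|^2+96T/m+24T/m.$$

This gives the first part of (9). The second holds because only entries of size at most $2\eta$ change, and each changes by at most $\eta$.

*The norm of $H$.* The pivots of different links are distinct. By (7) and (8), the matrices $[p_1\cdots p_T]$ and $[d_1\cdots d_T]$ therefore have norm at most $1+\sqrt{T\eta}\le1.01$. Since the $q_t$ are orthonormal, $\|\delta\|$ and $\|\sigma\|$ are at most $2\|z\|$. Formula (5) now gives $\|H\|\le(2+4.04)\sqrt m\le7\sqrt m$.

*A separating plane.* Write $\tau:=-\gamma$. Formula (5) becomes

$$(Hz)_i=\begin{cases}\zeta_1-\tau,& i\in I_-,\\[2pt] \tau+\Lambda\sum_t(\delta_tp_t+\sigma_td_t)_i,& i\in I_+.\end{cases} \tag{10}$$

Take $z^*:=3\sum_{t=1}^{T+1}q_t-2e^{n+1}$, for which $\tau=2$, $\delta_t=0$ and $\sigma_t=6$. On $I_-$ we have $(Hz^*)_i=1$. On $I_+$, (7) and (9) give

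$$(Hz^*)_i\ge2-6\Lambda\|S_T\|_\infty\ge2-432T/\sqrt m\ge1.$$

Also $\|z^*\|^2=9(T+1)+4\le22T$. This proves (i), and shows that $F^*\le11T$.

*The output of the method.* Now take $z=\hat z$, so that $\zeta_{T+1}=0$. Put $V:=\sum_t|\delta_t|$ and note that $V\ge|\zeta_1|$. Summation by parts gives

$$\sum_{t=1}^T\sigma_tg_t=-\delta_TS_T-\sum_{t=1}^{T-1}(\delta_t+\delta_{t+1})S_t.$$

Together with (8) and (9), this bounds the total effect of the corrections:

$$\Big\|\sum_t(\delta_tf_t+\sigma_tg_t)\Big\|_\infty\le\eta V+6\eta V=7\eta V. \tag{11}$$

For each $t$, let $r_t$ be one of the pivots $i,i'$ of link $t$ at which $\frac12\delta_t(e^i-e^{i'})$ equals $-\frac12|\delta_t|$. Our parameters satisfy $7\Lambda\eta\le\frac12$ and $7\eta\le\frac1{4T}$. Thus (10) and (11) yield

$$(H\hat z)_i\le V-\tau\quad(i\in I_-),\qquad (H\hat z)_i\le\tau+\frac V2\quad(i\in I_+\text{ not a pivot}), \tag{12}$$

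$$\frac1T\sum_t(H\hat z)_{r_t}\le\tau-\frac{\Lambda V}{4T}. \tag{13}$$

Each group of rows in (12) has at least $m/4$ members. Let $h:=(e-H\hat z)_+$.

If $\tau\ge V$, then $H\hat z$ is nonpositive on $I_-$. So (ii) holds and $\|h\|^2\ge m/4$.

If $\tau<V$, the average in (13) is less than $-\Lambda V/(8T)$, because $\Lambda\ge8T$. So (ii) holds again, and we bound $h$ in two cases.

- If $V\ge1$, the Cauchy–Schwarz inequality on the rows $r_t$ gives $\|h\|^2\ge T(\Lambda/(8T))^2=m/(64T)$.
- If $V<1$, the two bounds in (12) sum to less than $3/2$. One of them is below $3/4$, and so $\|h\|^2\ge m/64$.

In every case $F(\hat z)\ge\nu m/(128T)$. Hence $F(\hat z)/F^*\ge\nu m/(1408T^2)$, which implies (iii). □

With $m=(500T)^2$, the rows of $H$ have norm $O(T)$, so the normalized margin of this data is $\Omega(T^{-3/2})$. Finding a separating plane for data with normalized margin at least $\rho$ therefore takes $\Omega(\rho^{-2/3})$ calls. Kornowski and Shamir [10] obtained this exponent for matrix-vector products.

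Theorem 4.1 leaves open the possibility that a Newton method converges very rapidly after an initial $\sqrt\kappa$ calls. The next theorem excludes this when $m$ is large. Each link now has its own group of points, placed on the margin so that the construction works at arbitrarily small scales.

**Theorem 4.2 Lower Bound for High Accuracy** *Let $T\ge1$, $\kappa\ge10^8$, $m\ge\kappa T^2$ and $n\ge3T+2$, and fix any labels $D$. There is $\nu>0$ such that every method of Definition 2.1 making at most $T$ calls has, on some data with condition number at most $\kappa$,*

$$\frac{F(\hat z)-F^*}{F^*}\ \ge\ \frac{\exp(-30000\,T/\sqrt\kappa)}{100\,\kappa m}. \tag{14}$$

**Proof** Define

$$\ell:=\lfloor\sqrt\kappa/10^4\rfloor,\qquad\Lambda:=1600\ell,\qquad\eta:=\Lambda^{-2},\qquad M:=6T\Lambda^2,$$

$$\lambda:=\frac{2^{-\lceil T/\ell\rceil}}{12\Lambda},\qquad\nu:=\frac{\lambda^2}{4\kappa m^2}.$$

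Then $1+25\Lambda^2\le\kappa$ and $1+2TM\le m$.

We describe the scaled matrix $\tilde H:=\sqrt\nu H$. Thus $K_0$, $a_0$ and the link vectors given below are to be divided by $\sqrt\nu$ when Algorithm 3.1 is run. The corresponding objective is

$$\tilde F(z):=F(\sqrt\nu z)/\nu=\tfrac12\|z\|^2+\tfrac12\|(e-\tilde Hz)_+\|^2.$$

This scaling preserves relative errors and the property $\zeta_{T+1}=0$ of the output.

*The data.* Choose disjoint sets $L_1,\dots,L_T,P_1,\dots,P_T$ of $M$ rows each, none containing row 1. For $t\le T$, column $t$ of $K_0$ equals $1/\sqrt M$ on $L_t$, equals $2/\sqrt M$ on $P_t$, and is zero elsewhere. The last column is $-\sqrt\nu De$, and the remaining columns are zero. Let $a_0:=e^1$.

At call $t$, apply Lemma 3.4 on $P_t$ with $k=3T$ and $S=0$, and use $\Lambda p_t,\Lambda d_t$ as link vectors. Different links have disjoint supports, with $\|p_t\|\le1$ and $\|d_t\|\le1+1/\Lambda$. By (5),

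$$\|\tilde H\|\le(\sqrt5+1)+1+(4\Lambda+2)\le5\Lambda.$$

The condition number is therefore at most $\kappa$.

*The problem with $\gamma=0$.* We first minimize $\tilde F$ subject to $\gamma=0$. For $t\le T$ write coordinate $t$ of $z$ as $\sqrt M/2+s_t$. Its regularization term and the rows $L_t$ together contribute

$$\tfrac12(\sqrt M/2+s_t)^2+\tfrac12(\sqrt M/2-s_t)_+^2.$$

This equals $M/4+s_t^2$ when $s_t\le\sqrt M/2$, and is at least $M/2$ otherwise.

Subtract from $\tilde F$ the constant $TM/4$ and the constant contribution of the unused rows. All remaining terms are nonnegative, and their sum is $1/2$ at the point with $s=0$ and all other coordinates zero. Since $M/4>1/2$, the minimizer has $s_t<\sqrt M/2$ for every $t$. It also lies in the span of $e^1,\dots,e^T$ and the $q_t$. Hence it is a local, and so a global, minimizer of the convex function

$$\tfrac12(1-\zeta_1)_+^2+\tfrac12\zeta_1^2+\sum_{t=1}^TG_t,\qquad G_t:=\tfrac12\zeta_{t+1}^2+s_t^2+\tfrac12h_t^2, \tag{15}$$

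where, with the norm taken over the rows $P_t$,

$$h_t:=\big\|\big(-2s_te/\sqrt M-\Lambda\delta_tp_t-\Lambda\sigma_td_t\big)_+\big\|.$$

*The cost of a tail of the chain.* At the minimizer,

$$\zeta_t\ge0\quad\Longrightarrow\quad\sum_{r\ge t}G_r\le5\Lambda\zeta_t^2. \tag{16}$$

To see this, replace the tail by $s_r=0$ and $\zeta_{r+1}=(1-1/\Lambda)\zeta_r$ for $r\ge t$. This affects only the terms $G_r$ with $r\ge t$. For the new values, $\Lambda|\delta_r|=\zeta_r$ and $0\le\sigma_r\le2\zeta_r$. Since $d_r\ge-g_r$, we obtain

$$h_r\le\zeta_r\|p_r\|+2\Lambda\zeta_r\|g_r\|\le3\zeta_r.$$

Thus $G_r\le5\zeta_r^2$, and summing the geometric series proves (16).

The same comparison and positive homogeneity show that the least value of $\sum_tG_t$ for a given $\zeta_1\ge0$ is $\theta\zeta_1^2$, for some $\theta\in[0,5\Lambda]$. A negative $\zeta_1$ makes (15) exceed $1/2$. Hence the minimizer has

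$$\zeta_1=\frac1{2+2\theta}\ge\frac1{12\Lambda}. \tag{17}$$

*The chain decays slowly.* Consider the pivot of link $t$ at which $\frac12\delta_t(e^i-e^{i'})$ equals $-\frac12|\delta_t|$. That row gives

$$h_t\ge\frac{\Lambda|\delta_t|}2-\frac{2|s_t|}{\sqrt M}-\frac{|\delta_t|+|\sigma_t|}\Lambda.$$

Using $|\sigma_t|\le2|\zeta_{t+1}|+|\delta_t|$ and the Cauchy–Schwarz inequality, we get

$$\frac{\Lambda|\delta_t|}4\le h_t+|s_t|+|\zeta_{t+1}|\le\sqrt{5G_t}.$$

If $\zeta_t\ge0$, then (16) yields $\sum_{r\ge t}\delta_r^2\le400\zeta_t^2/\Lambda$. For $l\le\min\{\ell,T+1-t\}$ it follows that

$$|\zeta_{t+l}-\zeta_t|\le20\zeta_t\sqrt{\ell/\Lambda}=\zeta_t/2.$$

Starting from (17) and proceeding in blocks of at most $\ell$ links, we conclude that $\zeta_{T+1}\ge\lambda$.

*Restoring $\gamma$.* The unrestricted minimizer of $\tilde F$ has $|\gamma|\le\sqrt m$, because $\tilde F(0)=m/2$. Fixing $\gamma$ at this value instead of zero changes the gradient with respect to $w$ by at most

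$$\|\tilde H\|\,\|\sqrt\nu\,\gamma De\|\le m\sqrt{\kappa\nu}=\lambda/2.$$

By strong convexity, the minimizing $w$ moves by at most $\lambda/2$. The unrestricted minimizer therefore has $\zeta_{T+1}\ge\lambda/2$.

The output of the method has $\zeta_{T+1}=0$, so its objective gap for $\tilde F$ is at least $\lambda^2/8$. Since $\min\tilde F\le m/2$, its relative error is at least

$$\frac{\lambda^2}{4m}\ge\frac{4^{-T/\ell}}{2304\Lambda^2m}.$$

The bounds $\Lambda^2\le\kappa/25$ and $\ell\ge\sqrt\kappa/20000$ give (14). □

In particular, when $n\ge\sqrt m$, exact termination requires $\Omega(\sqrt m)$ calls in the worst case even for condition numbers bounded by an absolute constant.

## 5 Comparison with Known Methods

The following upper bounds are classical. We verify that they hold under Definition 2.1, including the choice of a starting point. Below, $C$ denotes an absolute constant.

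**Proposition 5.1 Upper Bounds** *Suppose the condition number is at most $\kappa$, where $\kappa\ge2$, and let $0<\varepsilon\le1$.*

*(i) With $2k$ calls one can attain relative error at most $2\kappa\min\{4/(k+2)^2,\ \exp(-k/\sqrt\kappa)\}$.*

*(ii) With $C\sqrt m\log(\kappa m/\varepsilon)$ calls one can attain relative error at most $\varepsilon$.*

*(iii) With $n$ calls one can solve (1) exactly.*

**Proof** (i) Let $\bar z$ solve (1). For a function with strong convexity modulus 1 and a $\kappa$-Lipschitz gradient, $k$ steps of Nesterov's method started at zero leave an objective gap of at most

$$\kappa\|\bar z\|^2\min\{4/(k+2)^2,\ (1-1/\sqrt\kappa)^k\}$$

[16, Theorem 2.2.2]. Each gradient of $F$ costs two products, and $\|\bar z\|^2\le2F^*$.

(ii) We use the following result of Kojima, Mizuno and Yoshise [9] for a linear complementarity problem of order $k$ with a positive semidefinite matrix, not necessarily symmetric. Suppose a strictly feasible point has complementarity products with mean $\mu$, and their vector lies within distance $0.1\mu$ of $\mu e$. One Newton step then preserves these properties and multiplies the sum of the products by at most $1-c/\sqrt k$, for an absolute $c>0$. The step solves a system whose matrix is the problem matrix plus a positive diagonal matrix.

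Apply this to the problem with nonnegative complementary pairs $(u,v)$ and $(u_0,v_0)$, where

$$v=\nu Qu+u_0e-e,\qquad v_0=m+1-e'u.$$

The point $u=e$, $u_0=20\kappa\sqrt m$ is an admissible start, because $\|\nu Qe-e\|\le\kappa\sqrt m$ and $e'(\nu Qe-e)\ge0$. Each Newton matrix is $\nu Q$ plus a positive diagonal matrix, bordered by one known row and column. Block elimination solves such a system with two calls.

Let $\nu\bar u$ solve (2). Then $\|\bar u\|^2\le\nu\bar u'Q\bar u=e'\bar u$, so $e'\bar u\le m$. Consequently $u=\bar u$, $u_0=0$ solves the bordered problem. Since the border is skew-symmetric, every feasible point satisfies

$$\Gamma:=u'v+u_0v_0\ge\nu(u-\bar u)'Q(u-\bar u).$$

For $z=\nu H'u$ this gives $F(z)-F^*\le\frac\kappa2\|z-\bar z\|^2\le\kappa\nu\Gamma/2$. Evaluating (2) at $\nu e/\kappa$ shows that $F^*\ge\nu m/(2\kappa)$. The relative error is thus at most $\kappa^2\Gamma/m$. Initially $\Gamma\le C\kappa m^{3/2}$, and the assertion follows.

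(iii) The products $He^1,\dots,He^n$ reveal all the data. □

**Corollary 5.2 Worst Case Number of Calls** *Let $T^*(m,n,\kappa,\varepsilon)$ be the least number of calls with which a method of Definition 2.1 can guarantee relative error at most $\varepsilon$, for all $\nu,D,A$ with condition number at most $\kappa$.*

*(i) If $\min\{\sqrt{\kappa-1},\sqrt m,n\}\ge500$, then*

$$\frac1{500}\min\{\sqrt{\kappa-1},\sqrt m,n\}\ \le\ T^*(m,n,\kappa,1)\ \le\ C\min\{\sqrt\kappa,\ \sqrt m\log(\kappa m),\ n\}.$$

*(ii) If $\kappa\ge10^8$ and $0<\varepsilon\le\kappa^{-12}$, then*

$$\frac{\sqrt\kappa\log(1/\varepsilon)}{60000}\ \le\ \sup_{m,n}T^*(m,n,\kappa,\varepsilon)\ \le\ C\sqrt\kappa\log(1/\varepsilon).$$

**Proof** The upper bounds follow from Proposition 5.1. In each part, let $T\ge1$ be the integer part of the left side. It suffices to show that $T$ calls are not enough.

For (i), Theorem 4.1 with $\nu=(\kappa-1)/(49m)$ gives $F(\hat z)>3F^*$.

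For (ii), take $m=\lceil\kappa T^2\rceil$ and $n=3T+2$ in Theorem 4.2. The relative error is at least $\sqrt\varepsilon/(200\kappa^2T^2)$. This exceeds $\varepsilon$, since $\kappa^3\le\varepsilon^{-1/4}$ and $\log^2(1/\varepsilon)\le9\varepsilon^{-1/4}$. □

## 6 Conclusion

For deterministic methods that see the data points only through a linear equation solver, the worst case cost of reaching twice the optimal objective has order $\min\{\sqrt\kappa,\sqrt m,n\}$, up to one logarithmic factor. When $\sqrt\kappa$ is the smallest term, exact solves improve on matrix-vector products by at most a constant factor. When $\sqrt m$ is the smallest, no choice of weights improves the exponent attained by interior point methods. Any general explanation of the small iteration counts in [7] must therefore use further properties of the data.

The hard data depend on the method, and we have not optimized the constants. The proof does not cover randomized methods, or methods given additional information such as all row norms or leverage scores. The method of Lee and Sidford [11], which estimates leverage scores by random projection, is one example. We leave open whether order $\sqrt m$ calls remain necessary for randomized methods when $n$ is comparable to $m$.
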